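\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\Yo}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\Lin}{Lin}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ej}[teo]{Example}

\title{Classifying the partitions of multifold conic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two complementarity partitions of a multifold conic program were compared in
[H. Ram\'irez C. and V. Roshchina, Optimization 69 (2020), no.~11, 2489--2507],
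where inclusions between them were shown to leave seven index sets. In this paper we replace these necessary conditions with a necessary and sufficient one: for any given regular cones, we determine exactly which seven-set partitions occur. The classification follows from a characterization, valid for every closed convex cone, of the complementary pairs that can lie in the relative interior of a primal-dual solution set. As consequences, we find all products of cones over which the index sets $R$ and $C$ always agree, and we answer a question of Ram\'irez and Roshchina on problems with $C=\emptyset$. We also show that their geometric inclusion for the strictly complementary indices is an equality, and extend it to optimization problems.
\end{abstract}

\section{Introduction}\label{sec:intro}

In linear programming one knows exactly which complementarity partitions are possible. By the Goldman--Tucker theorem \cite{GT}, each constraint of a solvable problem has either a positive optimal slack or a positive optimal multiplier. This splits the constraints into two sets $B$ and $N$, and every splitting is attained by some problem.

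Suppose now that the $j$-th constraint is an inclusion in a regular cone $K_j$. Bonnans and Ram\'irez \cite{BR} divided the indices of such a multifold problem into four sets $(B,N,R,T)$. Pe\~na and Roshchina \cite{PR} divided those of a homogeneous system into six sets $(B,N,B',N',O,C)$. Ram\'irez and Roshchina \cite{RR} defined the latter sets for optimization problems and proved in \cite[Theorem~2]{RR} that
\begin{equation}\label{eq:RR}
R\subseteq C,\qquad B'\cup N'\cup O\subseteq T .
\end{equation}
The common refinement of the two partitions therefore has seven sets, the seventh being $C':=C\cap T$. They showed that $C'=\emptyset$ for Lorentz cones, and asked whether $B'\cup N'$ can be nonempty when $C$ is empty.

The relations \eqref{eq:RR} concern one index at a time, but the blocks also constrain each other. For instance, over a product of Lorentz cones $B'$ may be nonempty while $C$ is empty, yet only if $N'$ is nonempty too. Our goal is to find all such constraints. The main result, Theorem~\ref{thm:main}, takes arbitrary regular cones and an arbitrary assignment of the indices to the seven sets, and decides whether some problem has this partition. The criterion involves only the tangent cones and feasible directions of the individual $K_j$. For the six sets it is particularly short. Apart from an obvious restriction on one-dimensional blocks, a partition occurs if and only if $B'\cup N'\cup O$ is empty, or $C$ contains a nonpolyhedral block, or both $B'$ and $N'$ do.

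We also complete the geometric description of the partition. For homogeneous systems, the six sets were expressed in \cite[Theorem~1]{PR} through two lineality spaces, and \cite[Theorem~6]{RR} places $R^0=B\cup N\cup R$ inside a set $\tilde R$ of the same kind. We prove that $R^0=\tilde R$, correcting an example in \cite{RR} that was meant to exclude equality. Our formulas hold for optimization problems, an extension proposed in \cite[Section~5]{RR}.

The closest existence results that we know of concern the semidefinite cone. Wei and Wolkowicz \cite{WW} construct semidefinite programs with a prescribed failure of strict complementarity. Pataki \cite{Pat26} gives a normal form for all semidefinite programs without strict complementarity and generates them for any admissible pair of ranks, also under Slater's condition. For multifold systems, \cite{PR} contains an example with six nonempty sets, and the observation that $B'$, $N'$ and $O$ are empty in the polyhedral case. Several of our tools come from other work. Tangent directions that are not feasible are central to Pataki's study of closed linear images \cite{Pat07}, and Tun\c{c}el and Wolkowicz \cite{TW} relate nonclosed sums of cones to the failure of strict complementarity. Polyhedricity is due to Mignot \cite{Mig} and Haraux \cite{Har}; see \cite{Wac} for a survey. Iterated tangent cones were used by Roshchina and Tun\c{c}el \cite{RT} to study facial dual completeness.

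The partitions are recalled in Section~\ref{sec:part} and described geometrically in Theorem~\ref{thm:geom}. In Section~\ref{sec:pairs} we treat a single cone, and Theorem~\ref{thm:pair} characterizes the pairs that can be prescribed as solutions. Section~\ref{sec:multi} contains a product rule for such pairs, the classification, and its consequences.

All cones below are convex subsets of a Euclidean space and contain the origin. They are closed only when we say so, and \emph{regular} means closed, pointed and with nonempty interior. For a cone $X$ we write $X^+$ for its positive polar and $\Lin X=X\cap(-X)$. Recall that $\ri X=\ri\overline X$, that $\ri X+X\subseteq\ri X$, that $\Lin\overline X=(X^+)^\perp$, and that $X$ is a subspace exactly when $\ri X$ meets $\Lin X$. We also use two standard consequences of separation \cite[Section~11]{Roc}: for $v\in X^+$ and a subspace $L$,
\begin{align}
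v\in\ri X^+&\iff \overline X\cap v^\perp=\Lin\overline X,\label{eq:ri}\\
L^\perp\cap\ri X^+\ne\emptyset&\iff L\cap\overline X\subseteq\Lin\overline X.\label{eq:alt}
\end{align}

\section{The partitions and their geometric description}\label{sec:part}

Let $J=\{1,\dots,r\}$, let $K_j\subseteq\R^{q_j}$, $q_j\ge1$, be regular cones, and put $K=K_1\times\dots\times K_r$. Superscripts denote blocks of vectors and of rows. We study the pair
\begin{gather}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad Ax-b\in K,\tag{P}\label{P}\\
\max_{y}\ b^\top y\quad\text{s.t.}\quad A^\top y=c,\quad y\in K^+.\tag{D}\label{D}
\end{gather}
As in \cite{RR}, every \emph{problem} is assumed to satisfy strong duality: both optima are attained and have the same value $\nu$. A problem is \emph{homogeneous} if $b=0$ and $c=0$. Let $\So$ be the set of optimal slacks $Ax-b$ and $\Yo$ the set of dual optimal solutions. If $L$ is the range of $A$ and $(s,y)\in\So\times\Yo$, then
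\begin{equation}\label{eq:sol}
\So=(s+L)\cap K\cap y^\perp,\qquad \Yo=(y+L^\perp)\cap K^+\cap s^\perp .
\end{equation}

The partitions are built from the sets
\begin{gather*}
B=\{j\mid \exists s\in\So:\ s^j\in\intt K_j\},\qquad N=\{j\mid \exists y\in\Yo:\ y^j\in\intt K_j^+\},\\
B^0=\{j\mid y^j=0\ \ \forall y\in\Yo\},\qquad N^0=\{j\mid s^j=0\ \ \forall s\in\So\},\\
R^0=\{j\mid \exists (s,y)\in\So\times\Yo:\ y^j\in\ri(K_j^+\cap(s^j)^\perp)\}.
\end{gather*}
The \emph{four-partition} consists of $B$, $N$, $R=R^0\setminus(B\cup N)$ and $T=J\setminus R^0$. Strict complementarity means that $T=\emptyset$. The \emph{six-partition} consists of $B$, $N$ and
\[
B'=B^0\setminus(N^0\cup B),\quad N'=N^0\setminus(B^0\cup N),\quad O=B^0\cap N^0,\quad C=J\setminus(B^0\cup N^0).
\]
With $C'=C\cap T$, we call $(B,N,R,B',N',O,C')$ the \emph{seven-partition}.

A \emph{complementary pair} of a closed cone $X$ is a pair $(s,y)\in X\times X^+$ with $s^\top y=0$. When $X$ is regular, each such pair has exactly one of the following \emph{types}.
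\[
\begin{array}{c|l|l}
\text{type}& s & y\\ \hline
B & s\in\intt X & y=0\\
N & s=0 & y\in\intt X^+\\
R & s\ne0 & y\ne0,\ y\in\ri(X^+\cap s^\perp)\\
B'& s\in\partial X\setminus\{0\} & y=0\\
N'& s=0 & y\in\partial X^+\setminus\{0\}\\
O & s=0 & y=0\\
C'& s\ne0 & y\ne0,\ y\notin\ri(X^+\cap s^\perp)
\end{array}
\]
The condition $y\in\ri(X^+\cap s^\perp)$ holds precisely for the first three types. The next lemma is essentially \cite[Lemma~7]{BR}.

\begin{lema}\label{lem:type}
Let $s\in\ri\So$ and $y\in\ri\Yo$. Then each $j\in J$ belongs to the set of the seven-partition named by the type of $(s^j,y^j)$.
\end{lema}

\begin{proof}
Let $s'\in\So$ and $y'\in\Yo$. The segments from $s'$ to $s$ and from $y'$ to $y$ can be prolonged within $\So$ and $\Yo$, so
\begin{equation}\label{eq:dom}
s-\eps s'\in K,\qquad y-\eps y'\in K^+\qquad\text{for small }\eps>0 .
\end{equation}
Hence $j\in B$ if and only if $s^j\in\intt K_j$, and $j\in N^0$ if and only if $s^j=0$. The sets $N$ and $B^0$ are read from $y$ in the same way.

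Suppose that $(s',y')$ witnesses $j\in R^0$. By \eqref{eq:dom}, the cone $H=K_j^+\cap(s^j)^\perp$ is a face of $K_j^+\cap(s'^j)^\perp$. It contains the relative interior point $y'^j$, so the two cones are equal. Then $y^j=\eps y'^j+(y^j-\eps y'^j)\in\ri H+H\subseteq\ri H$. Thus $j\in R^0$ if and only if $y^j\in\ri H$.
\end{proof}

To describe the partition through the data and the optimal value, let $\hat A=[A\ \ b]$ and
\[
\W=\hat A^\top K^+-\R_+(c,\nu)-\R_+(0,1)\subseteq\R^n\times\R .
\]
For $j\in J$ put
\[
G_j=\{z\in K_j^+\mid(\hat A^j)^\top z\in\Lin\W\},\qquad
H_j=\{z\in K_j^+\mid(\hat A^j)^\top z\in\Lin\overline\W\}.
\]

\begin{teo}\label{thm:geom}
For every problem \eqref{P}--\eqref{D},
\begin{gather*}
B=\{j\mid H_j=\{0\}\},\qquad N=\{j\mid G_j=K_j^+\},\\
B^0=\{j\mid G_j=\{0\}\},\qquad N^0=\{j\mid H_j=K_j^+\},\qquad R^0=\{j\mid G_j=H_j\}.
\end{gather*}
In particular, for a homogeneous problem $R^0$ is equal to
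\[
\tilde R=\bigl\{j\mid (A^j)^\top K_j^+\cap\Lin(A^\top K^+)=(A^j)^\top K_j^+\cap\Lin(\overline{A^\top K^+})\bigr\}.
\]
\end{teo}

\begin{proof}
Fix $s=A\bar x-b\in\ri\So$ and $y\in\ri\Yo$. By Lemma~\ref{lem:type}, the five formulas follow once we show that $G_j$ is the smallest face of $K_j^+$ containing $y^j$ and that $H_j=K_j^+\cap(s^j)^\perp$. Let $z\in K_j^+$, and regard it as an element of $K^+$ with zeros in the other blocks. Note that $\hat A^\top z\in\W$.

If $-\hat A^\top z\in\W$, there are $w\in K^+$ and $\tau\ge0$ with $A^\top(w+z)=\tau c$ and $b^\top(w+z)\ge\tau\nu$. Then $(y+w+z)/(1+\tau)\in\Yo$, and \eqref{eq:dom} gives $y-\eps z\in K^+$ for some $\eps>0$. Conversely, this last inclusion gives $-\eps\hat A^\top z=\hat A^\top(y-\eps z)-(c,\nu)\in\W$. This identifies $G_j$.

Next,
\[
\W^+=\{(x,-t)\mid Ax-tb\in K,\ c^\top x\le t\nu,\ t\ge0\},
\]
and $z\in H_j$ means that $z^\top(Ax-tb)=0$ throughout this set. Taking $(\bar x,-1)$ gives $z^\top s=0$. Conversely, let $z^\top s=0$ and $(x,-t)\in\W^+$. The point $(\bar x+x)/(1+t)$ is optimal, with slack $s'=(s+Ax-tb)/(1+t)$. By \eqref{eq:dom} we have $z^\top s'=0$, so $z^\top(Ax-tb)=0$. This identifies $H_j$.

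In the homogeneous case $\W=A^\top K^+\times(-\R_+)$. Thus $G_j$ and $H_j$ are the preimages of the two sets in the definition of $\tilde R$ under the surjection $K_j^+\to(A^j)^\top K_j^+$, and they agree exactly when these sets do.
\end{proof}

The equality $R^0=\tilde R$ disagrees with \cite[Example~7]{RR}, so we recompute that example. We write $L_m\subseteq\R^{m+1}$ for the Lorentz cone.

\begin{ej}
There $K=L_3\times\R_+\times\R^3_+$, $R^0=\{1,2\}$, and
\[
A^\top K^+=\{(u_1+v_1,\ u_2+v_2-w,\ u_0+u_3+v_3)\mid u\in L_3,\ w\ge0,\ v\in\R^3_+\}.
\]
The conclusion $3\in\tilde R$ is drawn in \cite{RR} from the assertion that this cone is closed. However, the images of $u=(\sqrt{1+t^2},-1,0,-t)$ tend to $(-1,0,0)$ as $t\to\infty$. This limit is not in the cone, because a zero third coordinate forces $u_1=0$. So $(1,0,0)\in(A^3)^\top K_3^+$ lies in $\Lin(\overline{A^\top K^+})$ but not in $\Lin(A^\top K^+)$, and $3\notin\tilde R$.
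\end{ej}

\section{Problems with a prescribed solution}\label{sec:pairs}

In this section $K\subseteq\R^q$ is any closed cone. We need this generality because our criterion passes to cones that are not regular. For $s\in K$, the cone of feasible directions and the tangent cone are
\[
\F_K(s)=\{d\mid s+\eps d\in K\text{ for some }\eps>0\}=K+\R s,\qquad \T_K(s)=\overline{\F_K(s)},
\]
and $\T_K(s)^+=K^+\cap s^\perp$. To a complementary pair $(s,y)$ we attach the cones
\[
U=\F_K(s)\cap y^\perp,\qquad V=\F_{K^+}(y)\cap s^\perp,\qquad \Gamma=\T_K(s)\cap y^\perp .
\]
The last one is the critical cone. Since $s^\top y=0$, we have
\begin{equation}\label{eq:UV}
V=\T_K(s)^++\R y,\qquad V^+=\Gamma,\qquad U\subseteq V^+,\qquad V\subseteq U^+ .
\end{equation}
In particular, $V$ is a subspace if and only if $y\in\ri(K^+\cap s^\perp)$.

\begin{defi}
A complementary pair $(s,y)$ is \emph{realizable} if some subspace $L$ satisfies
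\begin{equation}\label{eq:real}
s\in L,\qquad y\in L^\perp,\qquad L\cap K\subseteq\R s,\qquad L^\perp\cap K^+\subseteq\R y .
\end{equation}
It is \emph{polyhedric} if $\overline U=V^+$. It is \emph{full} if $U$ and $V$ are subspaces and $V=U^\perp$.
\end{defi}

All three notions are unchanged when $(K,s)$ and $(K^+,y)$ are interchanged, and full pairs are polyhedric. If $K$ is regular, then \eqref{eq:alt} shows that every realizable pair satisfies
\begin{equation}\label{eq:zero}
y=0\ \Rightarrow\ s\in\intt K,\qquad s=0\ \Rightarrow\ y\in\intt K^+ .
\end{equation}
Realizability is defined through homogeneous systems, but it accounts for all problems.

\begin{prop}\label{prop:equiv}
For a complementary pair $(s,y)$ of $K$ the following are equivalent.
\begin{enumerate}
\item[\rm(i)] The pair is realizable.
\item[\rm(ii)] Some homogeneous problem over $K$ has $s\in\ri\So$ and $y\in\ri\Yo$.
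\item[\rm(iii)] Some problem over $K$ has $s\in\ri\So$ and $y\in\ri\Yo$.
\item[\rm(iv)] Some subspace $L$ satisfies $L\cap U\subseteq\Lin U$ and $L^\perp\cap V\subseteq\Lin V$.
\end{enumerate}
If $K$ is regular, they are also equivalent to the following.
\begin{enumerate}
\item[\rm(v)] Some problem over $K$ with primal and dual Slater points has $\So=\{s\}$ and $\Yo=\{y\}$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i)$\Rightarrow$(ii), let the range of $A$ be the subspace in \eqref{eq:real}. The implications (ii)$\Rightarrow$(iii) and (v)$\Rightarrow$(iii) are trivial.

(iii)$\Rightarrow$(iv). Let $L$ be the range of $A$ and $d\in L\cap U$. By \eqref{eq:sol}, $s+\eps d\in\So$ for small $\eps>0$. As $s\in\ri\So$, the same holds for $s-\eps d$, so $-d\in U$. The argument for $V$ is identical.

(iv)$\Rightarrow$(i). Put $E_1=\Lin U$, $E_3=\Lin V$ and $E_2=(E_1+E_3)^\perp$. By \eqref{eq:UV} these subspaces are mutually orthogonal, $U\subseteq E_1+E_2$ and $V\subseteq E_2+E_3$. Also $s\in E_1$ and $y\in E_3$. Let $M=(L+E_1)\cap E_2$. Its orthogonal complement $M'$ in $E_2$ is the projection of $L^\perp\cap E_1^\perp$ onto $E_2$, so $M'\subseteq L^\perp+E_3$. From (iv) we get $(L+E_1)\cap U=E_1$ and $(L^\perp+E_3)\cap V=E_3$. Hence $M\cap U=M'\cap V=\{0\}$. Define
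\[
\tilde L=\R s+M+(E_3\cap y^\perp),\quad\text{so that}\quad \tilde L^\perp=(E_1\cap s^\perp)+M'+\R y .
\]
A point of $\tilde L\cap K$ is orthogonal to $y$ and so belongs to $U$. Its component in $E_3$ is therefore zero, and its component in $E_2$ lies in $M\cap U=\{0\}$. Thus $\tilde L\cap K\subseteq\R s$. By symmetry $\tilde L^\perp\cap K^+\subseteq\R y$.

(i)$\Rightarrow$(v). In view of \eqref{eq:zero}, we may take $(A,b,c)=(0,-s,0)$ if $y=0$, and $(A,b,c)=(I,0,y)$ if $s=0$. Otherwise let $L$ satisfy \eqref{eq:real}, and pick $d\in\intt K$ and $e\in\intt K^+$. Let $A$ have range $(L+\R d)\cap e^\perp$, and put $b=-s$ and $c=A^\top y$. Then $s$ and $y$ are feasible and complementary, hence optimal. The slack $(e^\top s/e^\top d)\,d$ and the dual point $y+e$ are strictly feasible.

An optimal slack $s'$ lies in $(L+\R d)\cap y^\perp=L$. So it is a multiple of $s$, and $e^\top s'=e^\top s>0$ gives $s'=s$. A dual solution has the form $y'=y+w+\lambda e$ with $w\in L^\perp\cap d^\perp$. Orthogonality to $s$ forces $\lambda=0$. So $y'$ is a multiple of $y$, and $d^\top y'=d^\top y>0$ gives $y'=y$.
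\end{proof}

By (ii), for every subspace $L$,
\begin{equation}\label{eq:riL}
\text{all pairs in }\ \ri(L\cap K)\times\ri(L^\perp\cap K^+)\ \text{ are realizable.}
\end{equation}
Taking $L=\R s$ or $L=y^\perp$, we see that every $s\in K$, and every $y\in K^+$, is a member of some realizable pair. We now characterize these pairs.

\begin{teo}\label{thm:pair}
Let $(s,y)$ be a complementary pair of a closed cone $K$.
\begin{enumerate}
\item[\rm(i)] If the pair is full, or is not polyhedric, then it is realizable.
\item[\rm(ii)] If the pair is polyhedric and not full, then it is realizable if and only if the critical cone $\Gamma$ has a realizable pair $(u,v)$ with $u\notin U$ and $v\notin V$.
\end{enumerate}
\end{teo}

\begin{proof}
We use condition (iv) of Proposition~\ref{prop:equiv} for the pair $(s,y)$.

(i) If $U\perp V$, which covers full pairs, then $L=U^\perp$ satisfies $L\cap U=L^\perp\cap V=\{0\}$. Suppose then that $U\not\perp V$ and that the pair is not polyhedric. On $V^+\times U^+$ the function $u^\top v$ takes a positive value, because this set contains $U\times V$. It also takes a negative value, because $V^+\not\subseteq\overline U=U^{++}$. Both signs persist on the relative interior, which is convex. Hence there are
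\[
u\in\ri V^+,\qquad v\in\ri U^+,\qquad u^\top v=0 .
\]
Let $\Lambda=\Lin\overline U$ and $\Lambda'=\Lin\overline V$. By \eqref{eq:UV}, $\Lambda\perp\overline V$ and $\Lambda'\perp\overline U$. If $u$ were in $\Lambda$, every element of $V$ would vanish at the point $u\in\ri V^+$, and hence on $V^+\supseteq U$. This is excluded, so $u\notin\Lambda$. Likewise $v\notin\Lambda'$.

Both $\Lambda$ and $u$ lie in $v^\perp$, so there is a subspace $L$ with
\[
u\in L,\qquad L\cap\Lambda=\{0\},\qquad L+\Lambda=v^\perp .
\]
By \eqref{eq:ri}, $L\cap\overline U=L\cap\Lambda=\{0\}$. If $z\in L^\perp\cap\overline V$, then $z\perp u$, and \eqref{eq:ri} gives $z\in\Lambda'$. Thus $z$ is orthogonal to $L+\Lambda$, that is, $z\in\R v$. Since $v\notin\Lambda'$, we obtain $z=0$.

(ii) Here $\overline U=\Gamma$ and $\overline V=\Gamma^+$. None of the cones $U,V,\Gamma,\Gamma^+$ is a subspace, since otherwise all four would be and the pair would be full.

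Let $L$ satisfy Proposition~\ref{prop:equiv}(iv). Choose $u\in\ri(L\cap\Gamma)$ and $v\in\ri(L^\perp\cap\Gamma^+)$. By \eqref{eq:riL} this is a realizable pair of $\Gamma$. If $u\in U$, then $u\in\Lin U$, so $L\cap\Gamma$ is a subspace. By \eqref{eq:alt}, $L^\perp$ contains a point of $\ri\Gamma^+=\ri V$. This point lies in $\Lin V$, so $V$ is a subspace, a contradiction. Hence $u\notin U$, and by symmetry $v\notin V$.

Conversely, let $u\notin U$ and $v\notin V$, and let $L$ satisfy \eqref{eq:real} for the pair $(u,v)$ of $\Gamma$. Suppose that $-u\in\Gamma$. Then $L\cap\Gamma$ is a subspace, and \eqref{eq:alt} gives $\lambda v\in\ri\Gamma^+$ for some $\lambda\in\R$. As $\Gamma^+$ is not a subspace, $\lambda>0$. So $v\in\ri\Gamma^+\subseteq V$, a contradiction. Therefore $L\cap\Gamma=\R_+u$ and $L\cap U=\{0\}$. By symmetry $L^\perp\cap V=\{0\}$.
\end{proof}

The recursion in part (ii) terminates. Put $\rho(K)=\dim K-\dim\Lin K$. If $s\in\Lin K$, then $U=\Gamma$ and there is no candidate for $u$. Otherwise $\Lin\Gamma$ contains $\Lin K+\R s$, while $\Gamma$ lies in the span of $K$. Thus
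\begin{equation}\label{eq:rho}
U\ne\Gamma\quad\Rightarrow\quad\rho(\Gamma)<\rho(K).
\end{equation}

We next relate realizability to polyhedrality. The following fact is classical (cf.\ \cite{Klee,Mir}), and we include a short proof.

\begin{lema}\label{lem:klee}
A closed cone $K$ is polyhedral if and only if $\F_K(s)$ is closed for all $s\in K$.
\end{lema}

\begin{proof}
Necessity is clear. For sufficiency we use induction on $q$. A cone containing a line is handled by passing to the quotient, so let $K$ be pointed and $s\in K\setminus\{0\}$. The closed cone $X=K+\R s$ contains a line. It inherits the hypothesis, because $\F_X(z+\lambda s)=\F_K(z+s)$ for $z\in K$ and $\lambda\in\R$. So $X$ is generated by finitely many feasible directions at $s$, and consequently $K$ coincides with $s+X=X$ near $s$. Every $z\in K$ near $s$ then satisfies $z\pm\eps s\in K$ for small $\eps$, and can span an extreme ray only if it is a multiple of $s$. By compactness of the unit sphere, $K$ has finitely many extreme rays.
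\end{proof}

Thus a nonpolyhedral cone has a tangent direction that is not feasible. The effect of this direction depends on whether it lies in the lineality space of the tangent cone.

\begin{defi}
A closed cone $K$ is \emph{curved} if $\Lin\T_K(s)\not\subseteq\F_K(s)$ for some $s\in K$. It is a \emph{Goldman--Tucker cone}, or \emph{GT cone}, if $\T_K(s)\setminus\Lin\T_K(s)\subseteq\F_K(s)$ for all $s\in K$.
\end{defi}

\begin{prop}\label{prop:GT}
Let $K$ be a closed cone and $s\in K$. Write $\F=\F_K(s)$ and $\T=\T_K(s)$.
\begin{enumerate}
\item[\rm(i)] If $y\in\ri\T^+$, then $(s,y)$ is realizable. It is full if and only if $\Lin\T\subseteq\F$.
\item[\rm(ii)] A realizable pair $(s,y)$ with $y\notin\ri\T^+$ exists if and only if $\T\setminus\Lin\T\not\subseteq\F$. Such a pair is not full.
\item[\rm(iii)] $K$ is polyhedral if and only if it is a GT cone and is not curved. This happens if and only if all its realizable pairs are full.
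\end{enumerate}
\end{prop}

\begin{proof}
(i) Realizability is \eqref{eq:riL} with $L=\R s$. Here $V$ is a subspace, and \eqref{eq:ri} gives $V^\perp=\Gamma=\Lin\T$ and $U=\F\cap\Lin\T$.

(ii) Let $d\in\T\setminus(\F\cup\Lin\T)$ and $L=\R s+\R d$. Neither $d$ nor $-d$ is in $\F$, so $L\cap K\subseteq\R s$. By \eqref{eq:riL}, any $y\in\ri(L^\perp\cap K^+)$ makes $(s,y)$ realizable. Since $y\perp d$, \eqref{eq:ri} shows that $y\notin\ri\T^+$.

Conversely, suppose that $\T\setminus\Lin\T\subseteq\F$ and that $L$ satisfies \eqref{eq:real}. Then $L\cap\F=(L\cap K)+\R s=\R s$, whence $L\cap\T\subseteq\Lin\T$. By \eqref{eq:alt}, some multiple of $y$ lies in $\ri\T^+$. Adding a large positive multiple of $y$ and rescaling gives $y\in\ri\T^+$. Finally, if $y\notin\ri\T^+$, then $V$ is not a subspace and the pair is not full.

(iii) The first statement is Lemma~\ref{lem:klee}, and the second follows from (i) and (ii).
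\end{proof}

Let $K$ be regular. Then $\F_K(s)$ is closed when $s=0$ or $s\in\intt K$. Proposition~\ref{prop:GT} and \eqref{eq:zero} therefore give the following.
\begin{enumerate}
\item[(T1)] Pairs of types $B$, $N$ and $R$ are realizable. Those of types $B$ and $N$ are full. Some pair of type $R$ is not full if and only if $K$ is curved.
\item[(T2)] Pairs of types $B'$, $N'$, $O$ and $C'$ are not full. Those of types $B'$, $N'$ and $O$ are not realizable. Some pair of type $C'$ is realizable if and only if $K$ is not a GT cone.
\end{enumerate}
In particular, the regular GT cones are exactly those over which every problem is strictly complementary, which explains the name.

\section{Multifold problems with a prescribed partition}\label{sec:multi}

Let $(s,y)$ be a complementary pair of a product $K=K_1\times\dots\times K_r$ of closed cones. Let $U_j$, $V_j$ and $\Gamma_j$ be the cones attached to the block $(s^j,y^j)$. Feasible directions are computed blockwise, and $y^j$ is nonnegative on $\T_{K_j}(s^j)$. It follows that
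\[
U=\prod_jU_j,\qquad V=\prod_jV_j,\qquad \Gamma=\prod_j\Gamma_j .
\]
Hence $(s,y)$ is polyhedric, or full, if and only if all its blocks are. By Proposition~\ref{prop:equiv}(iv), a pair with realizable blocks is realizable. The converse is false, and the exact rule involves the sets
\[
J_U=\{j\mid U_j\ne V_j^+\},\qquad J_V=\{j\mid V_j\ne U_j^+\}.
\]

\begin{teo}\label{thm:prod}
A complementary pair of a product of closed cones is realizable if and only if at least one of the following holds.
\begin{enumerate}
\item[\rm(i)] All blocks are full.
\item[\rm(ii)] Some block is realizable and not full.
\item[\rm(iii)] There are distinct indices $i\in J_U$ and $k\in J_V$.
\item[\rm(iv)] There are distinct indices $i$ and $k$ such that $\Gamma_k$ is not polyhedral and some vector of $V_i^+\setminus U_i$ is orthogonal to some vector of $U_i^+\setminus V_i$.
\end{enumerate}
\end{teo}

\begin{proof}
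If some block is not polyhedric, then by Theorem~\ref{thm:pair}(i) the pair is realizable and (ii) holds. If all blocks are full, the pair is realizable and (i) holds. We may thus assume that all blocks are polyhedric, so that $U_j^+=\Gamma_j^+$, and that not all are full. By Theorem~\ref{thm:pair}(ii), the pair is then realizable if and only if
\begin{equation}\label{eq:star}
\Gamma\text{ has a realizable pair }(u,v)\text{ with }u^i\notin U_i\text{ and }v^k\notin V_k\text{ for some }i,k .
\end{equation}

\emph{Sufficiency.} Under (ii), Theorem~\ref{thm:pair}(ii) applied to the block $j$ in question gives a realizable pair $(u^j,v^j)$ of $\Gamma_j$ with $u^j\notin U_j$ and $v^j\notin V_j$. Under (iii), choose $u^i\in\Gamma_i\setminus U_i$ and $v^k\in\Gamma_k^+\setminus V_k$, and complete each to a realizable pair of its own cone $\Gamma_i$ or $\Gamma_k$. In both cases we obtain \eqref{eq:star} by taking arbitrary realizable pairs in the remaining blocks. In particular, (ii) is sufficient for every product of closed cones.

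Under (iv), let $(u^i,v^i)$ be the two orthogonal vectors. Let $(u^k,v^k)$ be a realizable pair of $\Gamma_k$ that is not full, which exists by Proposition~\ref{prop:GT}(iii). Set the other blocks to zero. The resulting pair of $\Gamma$ satisfies (ii), so it is realizable and \eqref{eq:star} holds.

\emph{Necessity.} We use induction on $\rho(K)$. Let $u,v,i,k$ be as in \eqref{eq:star}, and suppose that (iii) and (iv) fail. As $i\in J_U$ and $k\in J_V$, we have $k=i$. As $u^i\perp v^i$, every $\Gamma_j$ with $j\ne i$ is polyhedral.

By \eqref{eq:rho}, the induction hypothesis applies to the pair $(u,v)$ of $\Gamma$, so this pair satisfies one of (i)--(iv). A block whose cone is polyhedral belongs to neither $J_U$ nor $J_V$, and its critical cone is polyhedral. So each of (iii) and (iv) needs two nonpolyhedral factors, and both fail for $(u,v)$. By Proposition~\ref{prop:GT}(iii), condition (ii) can hold for $(u,v)$ only through block $i$. Whether (i) or (ii) holds, $(u^i,v^i)$ is therefore a realizable pair of $\Gamma_i$. The block $(s^i,y^i)$ is polyhedric, and it is not full because $i\in J_U$. By Theorem~\ref{thm:pair}(ii) it is realizable, so $(s,y)$ satisfies (ii).
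\end{proof}

We return to regular cones. A \emph{corner} of $K_j$ is a nonzero point $s\in K_j$ with $\dim(K_j^+\cap s^\perp)\ge2$, and a cone without corners is \emph{smooth}. The corners are exactly the first members of pairs of type $C'$.

Let $(B,N,R,B',N',O,C')$ now be any division of $J$ into seven disjoint, possibly empty, sets. We say that it \emph{occurs} if it is the seven-partition of some problem over $K$, with any number of variables. We call it \emph{admissible} if $q_j\ge2$ for all $j\in R\cup B'\cup N'$ and $K_j$ has a corner for all $j\in C'$. This says precisely that each $K_j$ has a complementary pair of the prescribed type. Put
\begin{align*}
J_1={}&\{j\in B'\mid K_j\text{ is not polyhedral}\}\\
&\cup\{j\in C'\mid \F_{K_j}(s)\text{ is not closed at some corner }s\},\\
J_2={}&\{j\in N'\mid K_j\text{ is not polyhedral}\}\\
&\cup\{j\in C'\mid \T_{K_j}(s)\text{ is not polyhedral at some corner }s\}.
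\end{align*}
The following is our main result.

\begin{teo}\label{thm:main}
Let $K_1,\dots,K_r$ be regular cones. A partition $(B,N,R,B',N',O,C')$ of $J$ occurs if and only if it is admissible and at least one of the following holds.
\begin{enumerate}
\item[\rm(a)] The set $T=B'\cup N'\cup O\cup C'$ is empty.
\item[\rm(b)] $K_j$ is curved for some $j\in R$.
\item[\rm(c)] $K_j$ is not a GT cone for some $j\in C'$.
\item[\rm(d)] There are distinct indices $i\in J_1$ and $k\in J_2$.
\item[\rm(e)] $K_k$ is not polyhedral for some $k\in O$, and some $K_i$ with $i\in C'$ has a corner $s$ at which $\F_{K_i}(s)$ is not closed and $\T_{K_i}(s)$ is not polyhedral.
\end{enumerate}
Every partition that occurs is attained by a homogeneous problem. It is also attained by a problem with primal and dual Slater points whose optimal slack and dual solution are unique.
\end{teo}

\begin{proof}
By Lemma~\ref{lem:type} and Proposition~\ref{prop:equiv}, the partition occurs if and only if $K$ has a realizable pair whose blocks have the prescribed types. The same results give the last two assertions.

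We first find which blocks lie in $J_U$ and $J_V$. A full block lies in neither, and its critical cone is a subspace. For three more types the definitions give
\[
\begin{array}{c|c|c|c|c}
\text{type}&U_j&V_j&j\in J_U&j\in J_V\\ \hline
O&K_j&K_j^+&\text{never}&\text{never}\\
B'&\F_{K_j}(s^j)&U_j^+&\text{iff }U_j\text{ is not closed}&\text{never}\\
N'&V_j^+&\F_{K_j^+}(y^j)&\text{never}&\text{iff }V_j\text{ is not closed}
\end{array}
\]
By Lemma~\ref{lem:klee}, a block of type $B'$ can be chosen with $j\in J_U$ exactly when $K_j$ is not polyhedral. The same holds for type $N'$ and $J_V$.

Now consider a block of type $C'$ in a GT cone, and write $\F=\F_{K_j}(s^j)$ and $\T=\T_{K_j}(s^j)$. By (T2) the block is not realizable. So it is polyhedric by Theorem~\ref{thm:pair}(i), and $U_j^+=\overline{V_j}=\Gamma_j^+$. Since $\T\setminus\F\subseteq\Lin\T\subseteq(y^j)^\perp$, we have
\begin{equation}\label{eq:Cp}
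V_j^+\setminus U_j=\T\setminus\F\subseteq\Lin\Gamma_j=(U_j^+)^\perp .
\end{equation}
Thus $j\in J_U$ if and only if $\F$ is not closed, whatever $y^j$ is. Also $j\in J_V$ if and only if $V_j=\F_{\T^+}(y^j)$ is not closed. A point of $\T^+$ whose cone of feasible directions is not closed is nonzero and lies outside $\ri\T^+$, so it forms a pair of type $C'$ with $s^j$. By Lemma~\ref{lem:klee} applied to $\T^+$, a given corner $s^j$ admits a choice of $y^j$ with $j\in J_V$ exactly when $\T$ is not polyhedral.

\emph{Sufficiency.} Admissibility provides a pair of the prescribed type in every block. Under (a), all these pairs are realizable by (T1), and so is their product. Under (b) or (c), statements (T1) and (T2) let us choose one block realizable and not full, and Theorem~\ref{thm:prod}(ii) applies.

In the remaining cases we may assume that (c) fails, so the preceding analysis covers all of $C'$. Under (d) we can choose blocks $i$ and $k$ with $i\in J_U$ and $k\in J_V$, and Theorem~\ref{thm:prod}(iii) applies. Under (e) we can choose block $i$ with $i\in J_U\cap J_V$. We have $\Gamma_k=K_k$, and \eqref{eq:Cp} supplies the orthogonality required in Theorem~\ref{thm:prod}(iv).

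\emph{Necessity.} Let $(s,y)$ be a realizable pair with the prescribed types. The partition is then admissible. Suppose that (a), (b) and (c) fail. By (T1) and (T2), the blocks in $B\cup N\cup R$ are full, while those in the nonempty set $T$ are neither full nor realizable. So (iii) or (iv) of Theorem~\ref{thm:prod} holds. The preceding analysis gives $J_U\subseteq J_1$ and $J_V\subseteq J_2$, so (iii) implies (d).

Suppose that (iv) holds with indices $i\ne k$. Then $i\in J_U\cap J_V\subseteq J_1\cap J_2$. Hence $i\in C'$, and $s^i$ is a corner with both properties listed in (e). Since $\Gamma_k$ is not polyhedral, we have $k\in T$, and neither $\T_{K_k}(s^k)$ nor $K_k$ is polyhedral. If $k\in O$, then (e) holds. If $k\in B'$, then $k\in J_1$, and if $k\in N'\cup C'$, then $k\in J_2$. In these two cases (d) holds, because $i\in J_1\cap J_2$.
\end{proof}

The theorem also classifies the two original partitions. We call an index nonpolyhedral, curved or non-GT when its cone is.

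\begin{cor}\label{cor:46}
Let $K_1,\dots,K_r$ be regular cones.
\begin{enumerate}
\item[\rm(i)] A six-partition occurs if and only if $q_j\ge2$ on $B'\cup N'\cup C$ and one of the following holds: $B'\cup N'\cup O=\emptyset$; $C$ contains a nonpolyhedral index; both $B'$ and $N'$ contain a nonpolyhedral index.
\item[\rm(ii)] A four-partition occurs if and only if $q_j\ge2$ on $R$ and one of the following holds: $T=\emptyset$; $R$ contains a curved index; $T$ contains a non-GT index; $T$ contains two nonpolyhedral indices.
\end{enumerate}
\end{cor}

\begin{proof}
Note that a regular cone that is not a GT cone has a corner, by (T2).

(i) If all indices of $C$ are polyhedral, then (b), (c) and (e) fail, $J_1\subseteq B'$ and $J_2\subseteq N'$. This proves necessity. Conversely, in the first and third cases take $R=C$ and apply (a) or (d). In the second case, the nonpolyhedral index $j\in C$ is curved or non-GT by Proposition~\ref{prop:GT}(iii). Take $C'=\emptyset$ or $C'=\{j\}$ accordingly, and apply (b) or (c).

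(ii) Each of (d) and (e) requires two nonpolyhedral indices in $T$, which proves necessity. Conversely, in the third case put the non-GT index in $C'$, and in the fourth put one of the two indices in $B'$ and the other in $N'$. In every case put the rest of $T$ in $O$.
\end{proof}

Part (i) settles the question in \cite[Section~5]{RR} for every choice of cones. A problem with $C=\emptyset$ and $B'\cup N'\ne\emptyset$ exists if and only if at least two of the cones are nonpolyhedral, and in any such problem both $B'$ and $N'$ are nonempty. The next example is therefore of the smallest possible dimension. We write $\Sym^m_+$ for the cone of positive semidefinite matrices of order $m$.

\begin{ej}
Let $K=\Sym^2_+\times\Sym^2_+$, which is isomorphic to $L_2\times L_2$. Take $b=0$, $c=0$ and
\[
Ax=\left(\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix},\ \begin{pmatrix}x_2&x_3\\x_3&0\end{pmatrix}\right).
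\]
The second block forces $x_3=0$, and the first then forces $x_2=0$, leaving $x_1\ge0$ arbitrary. The dual equations for $(Y,Z)\in K^+$ are
\[
Y_{11}=0,\qquad 2Y_{12}+Z_{11}=0,\qquad Y_{22}+2Z_{12}=0 .
\]
They force $Y_{12}$, $Z_{11}$, $Z_{12}$ and $Y_{22}$ to vanish in turn, leaving $Z_{22}\ge0$ arbitrary. Hence $B'=\{1\}$, $N'=\{2\}$ and $C=\emptyset$.
\end{ej}

The equality $R=C$ was proved for Lorentz cones in \cite[Proposition~3]{RR}. We can now list all the cases in which it is guaranteed.

\begin{cor}
Let $K_1,\dots,K_r$ be regular cones. Every problem over $K$ has $R=C$ if and only if one of the following holds: all the cones are smooth; all the cones are polyhedral; one of them is a GT cone and all the others have dimension at most two.
\end{cor}

\begin{proof}
We must decide when $C'$ is always empty. Observe that a regular cone is both smooth and polyhedral exactly when its dimension is at most two.

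Consider an admissible partition with $C'\ne\emptyset$. In the first case there is none. In the second, (a)--(e) all fail. In the third, $C'$ consists of the distinguished index and all other cones are polyhedral, so (a)--(e) fail again.

Conversely, suppose that $C'$ is always empty. We apply Theorem~\ref{thm:main} with all unmentioned indices in $B$. By (c), every $K_j$ is a GT cone. By (b), if one cone has a corner, then no other cone is curved, so all the others are polyhedral. Suppose that neither of the first two cases holds, and let $K_j$ have a corner. Then $K_j$ is the only nonpolyhedral cone. By the same rule no other cone has a corner, so the others have dimension at most two.
\end{proof}

We finish with the standard cones and with an example showing that condition (e) cannot be dropped.

\begin{ej}
Let each $K_j$ be $\R_+$, a Lorentz cone $L_m$ with $m\ge2$, or $\Sym^m_+$ with $m\ge3$. At a nonzero boundary point $s$ of $L_m$, the tangent cone is a half-space whose boundary meets $\F_{L_m}(s)$ only in $\R s$. So $L_m$ is smooth and curved. The tangent cone of $\Sym^m_+$ at the matrix unit $E_{11}$ consists of the matrices whose trailing block of order $m-1$ is positive semidefinite. The directions $E_{12}+E_{21}$ and $E_{22}+E_{13}+E_{31}$ are tangent and not feasible, and only the first lies in the lineality space. So $\Sym^m_+$ is curved and is not a GT cone. Consequently, an admissible partition occurs if and only if $T=\emptyset$, or $C\ne\emptyset$, or both $B'$ and $N'$ are nonempty.
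\end{ej}

\begin{ej}
Let $\mathbb B\subseteq\R^4$ be the closed unit ball centered at $2e_1$, and put
\[
X=\{\lambda z+te_4\mid z\in\mathbb B,\ t^2\le\lambda\le1\},\qquad K_1=\R_+(X\times\{1\})\subseteq\R^5 .
\]
The set $X$ is compact and convex, and each of its nonzero points lies in a ball contained in $X$. So at every boundary point of $K_1$ outside $\R_+e_5$ the tangent cone is a half-space, and its interior consists of feasible directions.

The cone $Z=\R_+\mathbb B+\R e_4$ is the product of a three-dimensional circular cone and the line $\R e_4$. For $z\in\mathbb B$ and $t\in\R$ we have $\lambda(z+te_4)\in X$ for small $\lambda>0$, while $X\cap\R e_4=\{0\}$. Therefore
\[
\F_{K_1}(e_5)=\bigl((Z\setminus\R e_4)\cup\{0\}\bigr)\times\R,\qquad \T_{K_1}(e_5)=Z\times\R .
\]
Thus $K_1$ is a GT cone, and $e_5$ is a corner as in (e). Over $K_1\times K_2$, the partition $C'=\{1\}$, $O=\{2\}$ satisfies none of (a)--(d). It occurs if and only if $K_2$ is not polyhedral.
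\end{ej}

\section{Conclusions}

For every finite family of regular cones, Theorem~\ref{thm:main} gives all the relations between the four-partition and the six-partition. The list of partitions is the same for homogeneous systems, for general problems with strong duality, and for strictly feasible problems with unique optimal slacks and multipliers. So none of these additional assumptions excludes any pattern of degeneracy. For an individual problem, Theorem~\ref{thm:geom} recovers all seven sets from two lineality spaces.

Two questions remain. We have left the number $n$ of variables free, and it would be useful to know the least $n$ for which a given partition occurs. Also, the criterion of Theorem~\ref{thm:pair} is geometric, and we have not studied the complexity of checking it when the cone is given by, say, a linear matrix inequality.

\end{document}
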